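# Round lower bounds for smoothing methods in structured sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing proximal gradient (SPG) method of Chen, Lin, Kim, Carbonell and Xing solves graph-guided fused lasso and overlapping group lasso problems in $O(1/\varepsilon)$ iterations. Its authors asked whether $O(1/\sqrt\varepsilon)$ is possible. We study methods that know the loss and learn the penalty through rounds of linear measurements of its weights, such as gradients of smoothed penalties. For the graph-guided fused lasso, every deterministic method of this kind needs $\Omega(1/\varepsilon)$ rounds. This holds on every regular graph of sufficiently large degree, even when the number of measurements is within a factor $O(\varepsilon^{-9}\log^2J)$ of the number of edges, where $J$ is the number of coefficients. The same rate is necessary for randomized methods whose measurements carry small adversarial errors. For the overlapping group lasso with an orthogonal design, the deterministic complexity is instead $1/\sqrt\varepsilon$, up to logarithms. We also show that deterministic algorithms with polynomially subquadratic numbers of cut queries need polynomially many rounds to find a constant-factor approximate minimum $s$–$t$ cut in a weighted graph.

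*Key words and phrases:* Structured sparsity, smoothing, fused lasso, oracle complexity, cut queries.

## 1. Introduction

Structured penalties bring prior knowledge about the variables into a sparse regression model. The graph-guided fused lasso encourages neighboring coefficients to agree, and the overlapping group lasso encourages groups of coefficients to vanish together. Neither penalty is separable, which makes the estimators hard to compute.

Chen et al. (2012) wrote both penalties as $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$, smoothed them as in Nesterov (2005a), and applied the accelerated method of Beck and Teboulle (2009). The resulting SPG method takes $O(1/\varepsilon)$ iterations. In their Section 3.6 they ask whether it can be improved to $O(1/\sqrt\varepsilon)$ while remaining generally applicable.

For an arbitrary matrix $C$, the order $1/\varepsilon$ is optimal [Nemirovsky (1992), Ouyang and Xu (2021)]. The proofs hide a bidiagonal matrix by rotating it. A rotated incidence matrix is generally not the incidence matrix of a graph, so these results do not apply to the fused lasso. The unrotated chain defeats only methods restricted to linear spans or local communication. This leaves room for a method that uses gradients to learn the graph, builds a preconditioner, or evaluates many smoothings at once.

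In this paper we construct graphs on which these strategies fail. Our model allows arbitrary computation and large batches of arbitrary linear measurements of the weights. The main results are as follows.

(a) For the graph-guided fused lasso, deterministic methods with exact measurements need $\Omega(1/\varepsilon)$ rounds, unless the number of measurements is within a factor $O(\varepsilon^{-9}\log^2J)$ of the number of candidate edges (Theorem 1). The candidates may form any regular graph of large degree, including the complete graph. SPG, with the weights placed outside the smoothing, matches the bound up to a constant.

(b) Randomized methods also need $\Omega(1/\varepsilon)$ rounds if their measurements have small adversarial errors (Theorem 2). These instances are unweighted, so the original smoothing of Chen et al. is covered unchanged.

(c) The hard instances have orthogonal designs. For such designs, the overlapping group lasso can be solved in $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ rounds, and the exponent $1/2$ is optimal in the same model (Theorem 3). The two penalties therefore have different complexities, although SPG treats them alike.

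Section 2 defines the model and Section 3 gives the construction. Section 4 compares it with earlier work. Section 5 extends it to overlapping groups and minimum cuts, and Section 6 concludes. Proofs are in the Appendix.

## 2. Background: Structured penalties and linear measurements

Let $X\in\mathbb R^{N\times J}$, $y\in\mathbb R^N$ and $\lambda\ge0$. We minimize
$$f(\beta)=\tfrac12\|y-X\beta\|_2^2+\Omega_w(\beta)+\lambda\|\beta\|_1,$$
and write $f^*$ for the minimum. The design is *orthogonal* if $X^TX$ is diagonal, possibly singular. We consider two penalties.

(1) *Graph-guided-fused-lasso penalty:* $\Omega_w(\beta)=\sum_{\{i,j\}\in E}w_{ij}|\beta_i-\beta_j|$.

(2) *Overlapping-group-lasso penalty:* $\Omega_w(\beta)=\sum_{g\in\mathcal G}w_g\|\beta_g\|_2$.

Here $E$ or $\mathcal G$ is a list of candidates, and a candidate of weight zero is absent from the penalty. Let $\deg_w(j)$ be the total weight of the edges or groups containing $j$. Logarithms are natural.

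**Definition 1.** An instance is *$k$-bounded* if

- the weights lie in $[0,1]$ and at most $kJ$ of them are nonzero;
- $\deg_w(j)\le k$ for all $j$, and $\lambda_{\max}(X^TX)\le k$;
- $f$ has a minimizer $\beta^*\in[-1,1]^J$.

In the notation of Chen et al., $2D$ is the number of nonzero weights, and a $k$-bounded instance has $\|C\|^2\le2k$. The proof of their Theorem 2, with $\beta^0=0$ and $\mu=\sqrt8/T$, gives
$$f(\beta^T)-f^*\le\mu D+\frac{2\|\beta^*\|_2^2}{T^2}\Big(\lambda_{\max}(X^TX)+\frac{\|C\|^2}{\mu}\Big)\le\frac{5kJ}{T}.\tag{2.1}$$
The factor $kJ$ is only a unit. If we divide $f$ by $kJ$ and $\beta$ by $\sqrt J$, then $\|\beta^*\|_2\le1$, $\lambda_{\max}(X^TX)\le1$ and $D\|C\|^2\le1$. The rates in the abstract and introduction refer to this normalization.

**Definition 2.** A *$(T,q)$-method* is given $X$, $y$, $\lambda$, $k$ and the list of candidates. In each of $T$ rounds it submits a list of vectors $a$, chosen using the earlier answers, and receives the numbers $\langle a,w\rangle$. It submits at most $q\ge1$ vectors in total and then outputs any $\widehat\beta\in\mathbb R^J$.

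Let $h_\mu(x)=\max_{|\alpha|\le1}(\alpha x-\mu\alpha^2/2)$. Chen et al. replace the term $w_e|x|$ by $h_\mu(w_ex)$. The *weighted* smoothing replaces it by $w_eh_\mu(x)$, and the two agree when $w_e\in\{0,1\}$. The weighted smoothing has approximation error at most $\mu kJ/2$ and gradient Lipschitz constant at most $2k/\mu$, so it also attains the error $5kJ/T$. Its gradient consists of $J$ linear measurements. Hence weighted SPG is a $(T,TJ)$-method.

The model also contains subgradient methods, any schedule for $\mu$, Hessian–vector products, and quasi-Newton or bundle methods built from these. Subproblems involving only the loss and the $\ell_1$ term are free.

## 3. Lower bound for the graph-guided fused lasso

Let $E$ be the edge set of any simple $d$-regular graph on $\{1,\dots,J\}$. Fix $T\ge1$ and put
$$K=T+2,\qquad n=\frac d{2K},\qquad k=3n.\tag{3.1}$$

### 3.1. Two hidden chains

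Give the vertices independent uniform labels $\ell_i\in\{\pm1,\dots,\pm K\}$. Call $|\ell_i|$ the *depth* of $i$ and $s_i=\operatorname{sign}(\ell_i)$ its *sign*. Set $A(\ell,\ell')=1$ if the two labels have the same sign and either their depths differ by one or both depths equal $K$. Otherwise set $A(\ell,\ell')=0$. This defines weights $A_{ij}=A(\ell_i,\ell_j)$ on $E$.

A vertex has about $n$ neighbors of each label. Its degree in $A$ is therefore about $\nu_in$, where $\nu_i=1$ at depth one and $\nu_i=2$ elsewhere.

The loss observes the signs at depth one:
$$\tfrac12\|y-X\beta\|_2^2=\frac n2\sum_{|\ell_i|=1}(\beta_i-s_i)^2.\tag{3.2}$$
With weights $A$, the vector $\beta=s$ has zero loss and zero fusion penalty. A method that does not know the signs at depth $K$ must either misfit the data or vary its estimate along the chains.

### 3.2. Revealing one depth per round

Let $\mathcal F_t$ record which vertices have depth at most $t$, together with their labels. For $1\le t\le T$, the remaining labels are conditionally independent and uniform over $m_t=2(K-t)\ge4$ values.

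For $|\ell|>t$, let $\pi_t(\ell)$ be the average of $A(\ell,\cdot)$ over these values. It equals $1/m_t$ if $|\ell|=t+1$ and $2/m_t$ otherwise. Its own average is $\bar\pi_t=(2m_t-2)/m_t^2$. Define
$$M^t_{ij}=\begin{cases}A_{ij},&\min(|\ell_i|,|\ell_j|)\le t,\\ \pi_t(\ell_i)+\pi_t(\ell_j)-\bar\pi_t,&\text{otherwise.}\end{cases}\tag{3.3}$$
This is the first-order projection of Hoeffding (1948). The vector $M^t$ lies in $[0,1]^E$ and is determined by $\mathcal F_{t+1}$. The next lemma says that it answers measurements almost as $A$ would.

**Lemma 1.** *If $1\le t\le T$, $p\ge2$ and $a\in\mathbb R^E$ is determined by $\mathcal F_t$, then*
$$\Pr\big(|\langle a,A-M^t\rangle|>3p\|a\|_2\big)\le e^{-p}.$$

### 3.3. Making the answers exact

Lemma 1 does not suffice for exact measurements, because one real number can encode all of $A$. We must cancel the discrepancy by changing the weights. An orthogonal projection could push some weights outside $[0,1]$. The following lemma gives a projection that can be controlled on every edge, once a small set of edges is set aside.

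**Lemma 2.** *Let $\Theta\subset\mathbb R^E$ be a subspace of dimension $r\ge1$, and let $\tau>0$. There are a set $H\subset E$ with $|H|\le r/\tau^2$ and a matrix $\Pi$ such that*
$$v-\Pi v\perp\Theta\quad\text{for all }v\in\mathbb R^E,\qquad \sum_{e'\notin H}\Pi_{ee'}^2\le\tau^2\quad\text{for all }e\in E.$$

We apply Lemma 2 after each round, as the weights move from near $M^t$ to near $M^{t+1}$. The outcome is the following statement, from which all our lower bounds follow.

**Proposition 1.** *Let $0<\theta\le1/36$ and $d\ge100K\theta^{-2}\log J$. Consider a $(T,q)$-method whose input is determined by $\mathcal F_1$ and whose output $b$ lies in $[-1,1]^J$. Call a run* hard *if $w\in[0,1]^E$ has at most $kJ$ nonzero entries,*
$$\|w-A\|_1\le\theta nJ,\qquad|\deg_w(i)-\nu_in|\le3\theta n\quad\text{for all }i,\tag{3.4}$$
*and*
$$\frac n2\sum_{|\ell_i|=1}(b_i-s_i)^2+\sum_{\{i,j\}\in E}A_{ij}|b_i-b_j|\ge\frac{nJ}{2K}-4\theta nJ.\tag{3.5}$$

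*(a) Suppose that the method is deterministic and*
$$q+J\le\frac{\theta^3dJ}{40000K^6\log^2J}.\tag{3.6}$$
*Then there are labels and weights for which the run with exact answers is hard. At most $q+J$ of these weights lie strictly between $0$ and $1$.*

*(b) For any randomized method, there are labels and an oracle for $w=A$ such that the run is hard with probability at least $3/4$. The oracle answers each $a$ with error at most $3\log(20q)\|a\|_2$.*

### 3.4. Number of rounds

Below, $c_0>0$ is a sufficiently small absolute constant and $k$ is as in (3.1).

**Theorem 1.** *Let $E$ be any simple $d$-regular graph on $J$ vertices, let $\lambda\in[0,1]$, and suppose that*
$$q+J\le\frac{c_0\,dJ}{T^9\log^2J}.$$
*For every deterministic $(T,q)$-method there is a $k$-bounded graph-guided fused lasso instance on $E$, with an orthogonal design, such that*
$$f(\widehat\beta)-f^*\ge\frac{kJ}{12(T+2)}.\tag{3.7}$$
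*All but at most $q+J$ of its weights are $0$ or $1$.*

Weighted SPG fits this budget once $d\ge2c_0^{-1}T^{10}\log^2J$. In that range, (2.1) and (3.7) show that the optimal worst-case error of deterministic methods is $\Theta(kJ/T)$. On the complete graph, a total of order $J/(T^9\log^2J)$ gradients improves on one gradient per round by at most a constant factor.

**Theorem 2.** *Let $E$ be any simple $d$-regular graph on $J$ vertices with $c_0d\ge T^3\log J$, and let $\lambda\in[0,1]$. For every randomized $(T,q)$-method there are*

- *a $k$-bounded graph-guided fused lasso instance on $E$, with an orthogonal design and weights in $\{0,1\}$, and*
- *an oracle that answers each $a$ with error at most $3\log(20q)\|a\|_2$,*

*such that (3.7) holds with probability at least $3/4$.*

A coordinate of the smoothed penalty's gradient lies in $[-k,k]$ and has $\|a\|_2\le\sqrt d$. The permitted error is thus at most a fraction $2(T+2)\log(20q)/\sqrt d$ of $k$. On complete graphs, with $T$ fixed and $q$ polynomial in $J$, this fraction tends to zero.

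### 3.5. Summary and discussion

For the methods covered by Theorems 1 and 2, the question of Chen et al. has a negative answer. No bound of order $o(1/\varepsilon)$ holds with a constant depending only on $\|\beta^*\|_2$, $\lambda_{\max}(X^TX)$ and $D\|C\|^2$, the quantities in their theorem.

**Remark 1.** The proof allows a term $\frac\sigma2\|\beta\|_2^2$ in the loss, with $\sigma=k/(108K)$. Then $X$ has full column rank, and the right side of (3.7) equals $k^2J/(1296\sigma K^2)$. Chen et al. suggest the excessive gap method [Nesterov (2005b)] for this case. Its error bound $O(D\|C\|^2/(\sigma T^2))$ is therefore also attained on graphs.

**Remark 2.** The bound can fail for methods that are both randomized and exact. Read $q$ uniformly random weights. Hoeffding's inequality and a union bound over the $2^J$ cuts estimate every cut to within $O(dJ\sqrt{J/q})$ with high probability. On the cube, $\Omega_w$ is an integral of cuts over the levels in $[-1,1]$. One round with $q=T^6J$ therefore gives error $O(kJ/T^2)$.

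**Remark 3.** These are bounds on information, and they do not bound running time. A method that reads all the weights, such as a parametric flow algorithm [Chambolle and Darbon (2009)], exceeds the budget of Theorem 1. Also, $h_\mu(w_ex)$ is nonlinear in a fractional weight. Exact evaluations of the original smoothing are thus outside Theorem 1, while approximate evaluations are covered by Theorem 2.

## 4. Related lower bounds

### 4.1. Related work on first-order methods

The closest result is that of Ouyang and Xu (2021), who prove an $\Omega(1/T)$ bound for bilinear saddle-point problems over Euclidean balls. Woodworth and Srebro (2016) use chains of absolute values along hidden orthonormal directions. Both rely on rotations. Scaman et al. (2018) prove lower bounds on networks where information moves along one edge per step. Our instances remain graphs, and the method may combine information from all vertices.

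Revealing one part of a hidden structure per round is a standard idea in parallel lower bounds [Nemirovski (1994)]. Balkanski and Singer (2020) and Chakrabarty, Chen and Khanna (2021) use random partitions in this way for submodular functions that are not graph cuts.

### 4.2. Related work on cut queries

Cut queries [Rubinstein, Schramm and Weinberg (2018)] are a special case of linear measurements. Kenneth-Mordoch and Krauthgamer (2025) give algorithms that use few rounds of them. Assadi, Chen and Khanna (2019) show that computing an *exact* weighted minimum $s$–$t$ cut in $T$ rounds needs $\Omega(J^2/(T^5\log J))$ queries, even with randomization. Their weights are as large as $J^{\Theta(T)}$, so their statement does not give a bound polynomial in $1/\varepsilon$.

Moving weights within the kernel of the queries appears in Graur et al. (2020) and Plevrakis, Ragavan and Weinberg (2022). Here the move is repeated over many rounds, against nearly as many measurements as edges. Lemma 2 is a version of the change of density of Lewis (1978), with Huber weights as in Maronna (1976). Bounding the resulting projection one coordinate at a time follows Cohen and Peng (2015).

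## 5. Extensions to overlapping groups and minimum cuts

### 5.1. Overlapping group lasso

**Theorem 3.**

*(a) Theorems 1 and 2 hold for the overlapping-group-lasso penalty with $\mathcal G=E$, with $T^{12}$ in place of $T^9$, with $T^5$ in place of $T^3$, and with (3.7) replaced by*
$$f(\widehat\beta)-f^*\ge\frac{kJ}{7800(T+2)^2}.$$

*(b) Let $0<\varepsilon\le1/2$. For arbitrary groups, a deterministic method solves every $k$-bounded instance with an orthogonal design to error $\varepsilon kJ$ in $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ rounds. Each round evaluates one exact gradient of $\Omega_w$.*

Part (b) needs no lower bound on the eigenvalues of $X^TX$. In this it differs from the excessive gap method and from dual methods for the proximal operator [Liu and Ye (2010)].

The reason for the faster rate is that a group norm has large curvature only where its coefficients are small. A fusion term has a kink wherever two coefficients agree, however large they are. The algorithm uses proximity scaling in the manner of Hochbaum and Shanthikumar (1990) and Murota (2003).

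### 5.2. Minimum cuts

**Corollary 1.** *Let $\rho\ge1$. Suppose a deterministic algorithm finds an $s$–$t$ cut within a factor $\rho$ of the minimum in every graph with $J+2$ vertices and real weights in $[0,J]$. If it uses $T$ rounds and $q$ cut queries or linear measurements, then*
$$q+J>\frac{c_0J^2}{\rho^3T^9\log^2J}.$$

In particular, for fixed $\rho$ and $0<a\le1$, a budget of $J^{2-a}$ queries forces $J^{a/9-o(1)}$ rounds.

## 6. Conclusions and future work

We have shown that the $1/\varepsilon$ rate of SPG is forced by the graph-guided fused lasso itself, for deterministic or slightly inexact methods that work through linear measurements of the weights. For orthogonal designs, the overlapping group lasso is quadratically easier.

Two questions remain. We do not know the round complexity of the overlapping group lasso with a general design. We also do not know whether a randomized method using one exact gradient per round can beat $1/\varepsilon$ for the fused lasso.

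## Appendix

### A.1. Proof of Lemma 1

We use the following inequality [Rio (2009), Theorem 2.1]: if $Y_j$ are martingale differences and $p\ge2$, then
$$\Big\|\sum_jY_j\Big\|_{L^p}^2\le(p-1)\sum_j\|Y_j\|_{L^p}^2.\tag{A.1}$$
Condition on $\mathcal F_t$, let $U$ be the set of vertices of depth greater than $t$, and put $a_{ij}=0$ outside $E$. Then
$$\langle a,A-M^t\rangle=\sum_{j\in U}Y_j,\qquad Y_j=\sum_{i\in U,\ i<j}a_{ij}\,z(\ell_i,\ell_j),$$
where $z(\ell,\ell')=A(\ell,\ell')-\pi_t(\ell)-\pi_t(\ell')+\bar\pi_t$.

The kernel $z$ satisfies $|z|\le1$ and has mean zero in either argument when the other is fixed. Hence the $Y_j$ are martingale differences. Given $\ell_j$, the terms of $Y_j$ are independent and centered, so (A.1) gives $\|Y_j\|_{L^p}^2\le(p-1)\sum_{i<j}a_{ij}^2$. A second use of (A.1) gives $\|\sum_jY_j\|_{L^p}\le(p-1)\|a\|_2$. Markov's inequality finishes the proof. ∎

### A.2. Proof of Lemma 2

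Let $u_e\in\mathbb R^r$ be the rows of a matrix whose columns form a basis of $\Theta$. They span $\mathbb R^r$, and $v\perp\Theta$ if and only if $\sum_ev_eu_e=0$.

Let $h(x)=\|x\|_2^2/2$ for $\|x\|_2\le\tau$, and $h(x)=\tau\|x\|_2-\tau^2/2$ otherwise. Minimize
$$\sum_eh(Pu_e)-\log|\det P|$$
over invertible $r\times r$ matrices $P$. The sum grows at least linearly as $\|P\|\to\infty$, while $\log|\det P|\le r\log\|P\|$. The objective also tends to infinity as $\det P\to0$. So a minimizer exists.

Put $x_e=Pu_e$ and $c_e=\min(1,\tau/\|x_e\|_2)$, with $c_e=1$ if $x_e=0$. Differentiating along $(I+\eta S)P$ at $\eta=0$, for every matrix $S$, gives
$$\sum_ec_ex_ex_e^T=I.\tag{A.2}$$
Define $H=\{e:\|x_e\|_2>\tau\}$ and $\Pi_{ee'}=c_e\langle x_e,x_{e'}\rangle$.

Each $e\in H$ contributes more than $\tau^2$ to the trace of (A.2), so $|H|\le r/\tau^2$. By (A.2), $\sum_e(\Pi v)_ex_e=\sum_ev_ex_e$, so $v-\Pi v\perp\Theta$. Finally, $c_{e'}=1$ outside $H$, and hence
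$$\sum_{e'\notin H}\Pi_{ee'}^2\le c_e^2\sum_{e'}c_{e'}\langle x_e,x_{e'}\rangle^2=c_e^2\|x_e\|_2^2\le\tau^2.\qquad∎$$

### A.3. Proof of Proposition 1

We may assume that the method is defined, and respects its budget, on every sequence of answers.

*Step 1: Two likely events.* Call the labels *balanced* if every vertex has between $(1-\theta)n$ and $(1+\theta)n$ neighbors of each label. Since $n\ge50\theta^{-2}\log J$, the Chernoff bound shows that this fails with probability at most $4KJe^{-\theta^2n/3}\le1/20$.

Next, let $b\in[-1,1]^J$ be determined by $\mathcal F_{T+1}$. Given $\mathcal F_{T+1}$, the signs at depth $K$ are independent and uniform. By Chebyshev's inequality,
$$\sum_{|\ell_i|=K}s_ib_i\le\theta J\tag{A.3}$$
fails with probability at most $1/(\theta^2J)\le1/20$.

*Step 2: Balance and (A.3) imply (3.5).* For an edge of $A$ joining $i$ to a deeper vertex $j$, we have $|b_i-b_j|\ge s_ib_i-s_jb_j$. Sum over these edges. The coefficient of $s_ib_i$ is within $2\theta n$ of $n$ at depth one, of $-n$ at depth $K$, and of zero elsewhere. Therefore
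$$\sum A_{ij}|b_i-b_j|\ge n\sum_{|\ell_i|=1}s_ib_i-3\theta nJ.$$
Also $\frac12(b_i-s_i)^2+s_ib_i\ge\frac12$. The left side of (3.5) is thus at least $nN_1/2-3\theta nJ$, where $N_1$ is the number of vertices of depth one. Counting their incidences in $E$ gives $dN_1\ge2(1-\theta)nJ$, that is, $N_1\ge(1-\theta)J/K$. This proves (3.5).

*Step 3: Part (b).* Fix the method's random choices, and simulate it by answering round $t$ from $M^t$. By induction, the vectors of round $t$ are determined by $\mathcal F_t$, and the output is determined by $\mathcal F_{T+1}$. Apply Lemma 1 with $p=\log(20q)$, conditionally on $\mathcal F_t$, as its proof allows. With probability at least $19/20$, all answers are within the stated tolerance.

Let the actual oracle return $\langle a,M^t\rangle$ in round $t$ when this is within tolerance, and $\langle a,A\rangle$ otherwise. With probability at least $17/20$ over the labels and the random choices, the actual and simulated runs agree, the labels are balanced, and (A.3) holds. So for some balanced labeling this event has conditional probability at least $3/4$. For balanced labels, $w=A$ satisfies (3.4) and has at most $(1+\theta)nJ\le kJ$ nonzero entries.

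*Step 4: Consistent exact answers for part (a).* Add the $J$ measurements $\deg_w(i)$ to the first round. Put
$$\delta=\frac\theta{4K},\qquad\tau=\frac\delta{24T\log J},\qquad M^{T+1}=A.$$
Let $\phi(x)=\delta+(1-2\delta)x$ act on each coordinate, and start with $w^1=\phi(M^1)$. For $t=1,\dots,T$, do the following.

1. Answer round $t$ from $w^t$.
2. Let $\Theta_t$ be the span of all vectors submitted so far. Take $H_t$ and $\Pi_t$ from Lemma 2, as fixed functions of $\Theta_t$.
3. Let $v^t$ equal $\phi(M^{t+1})-\phi(M^t)$ outside $H_1\cup\dots\cup H_t$, and zero on that set.
4. Set $w^{t+1}=w^t+v^t-\Pi_tv^t$.

By induction, for $t\le T$, the objects $\Theta_t,H_t,\Pi_t$ are determined by $\mathcal F_t$, and $w^t$ is determined by $\mathcal F_{t+1}$. The output is therefore determined by $\mathcal F_{T+1}$.

Since $w^{t+1}-w^t\perp\Theta_t$ and the spaces $\Theta_t$ increase, $w^{T+1}$ reproduces every answer exactly.

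*Step 5: The weights lie in $[0,1]$.* Fix $t$ and $e$. Let $a$ be row $e$ of $\Pi_t$, with its entries in $H_1\cup\dots\cup H_t$ set to zero. Then $a$ is determined by $\mathcal F_t$, $\|a\|_2\le\tau$, and
$$(\Pi_tv^t)_e=(1-2\delta)\big(\langle a,A-M^t\rangle-\langle a,A-M^{t+1}\rangle\big).$$
Apply Lemma 1 to both terms with $p=4\log J$; the second term vanishes if $t=T$. Except with probability $2T|E|J^{-4}\le1/20$, we obtain
$$\sum_{t=1}^T\|\Pi_tv^t\|_\infty\le24T\tau\log J=\delta.\tag{A.4}$$
Fix balanced labels for which (A.3) and (A.4) both hold.

Let $t(e)$ be the first $t$ with $e\in H_t$, or $T+1$ if there is none. The updates telescope to
$$w^{T+1}_e=\phi(M^{t(e)}_e)-\sum_t(\Pi_tv^t)_e.$$
The first term lies in $[\delta,1-\delta]$, so $w^{T+1}\in[0,1]^E$. If $t(e)=T+1$, then $|w_e^{T+1}-A_e|\le2\delta$. By (3.6), the number of other edges is at most $T(q+J)/\tau^2\le\delta dJ$. Hence
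$$\|w^{T+1}-A\|_1\le2\delta dJ=\theta nJ.$$

*Step 6: Degrees and support.* Consider the polytope $\{w\in[0,1]^E:w-w^{T+1}\perp\Theta_T\}$. All its points give the same answers. Since $A\in\{0,1\}^E$, the function $\|w-A\|_1$ is affine on it. Choose a minimizing vertex $w$. It satisfies $\|w-A\|_1\le\theta nJ$ and has at most $\dim\Theta_T\le q+J$ fractional coordinates.

The degrees of $w$ equal those of $w^1$, which differ from those of $M^1$ by at most $\delta d=\theta n/2$. For fixed $i$, the entry $M^1_{ij}$ is a nonnegative function of $\ell_j$ whose sum over all labels is $\nu_i$. By balance, the degree of $i$ in $M^1$ is within $2\theta n$ of $\nu_in$. This proves (3.4).

Finally, the number of nonzero weights is at most $\sum_ew_e+q+J\le\frac32nJ+nJ\le kJ$. ∎

### A.4. Proofs of Theorems 1 and 2

Take $\theta=1/(36K)$. Since $K\le3T$, the relevant hypotheses of Proposition 1 hold when $c_0$ is small. Use the loss (3.2), plus $\frac\sigma2\|\beta\|_2^2$ for any fixed $\sigma\in[0,\theta n]$. As $\theta n\ge2$, we have $\sigma/2+\lambda\le\theta n$.

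Clipping the coordinates to $[-1,1]$ increases no term of $f$, so a minimizer lies in the cube. Let $b$ be the clipped output, and apply Proposition 1. By (3.4), the instance in a hard run is $k$-bounded.

On the cube, $|\Omega_w-\Omega_A|\le2\theta nJ$. Since $\Omega_A(s)=0$, inequality (3.5) gives
$$f(\widehat\beta)\ge f(b)\ge\frac{nJ}{2K}-6\theta nJ,\qquad f^*\le f(s)\le3\theta nJ.\tag{A.5}$$
The difference is at least $nJ/(4K)=kJ/(12K)$. ∎

### A.5. Proof of Theorem 3(a)

Take $\theta=1/(21000K^2)$, $\sigma=\theta n$ and $\chi=(\mathbf 1+s)/2$. Use the loss
$$\frac n2\sum_{|\ell_i|=1}(\beta_i-\chi_i)^2+\frac\sigma2\|\beta\|_2^2-\sum_i\frac{(\nu_i-3\theta)n}{\sqrt2}\,\beta_i.$$
It is determined by $\mathcal F_1$. Up to an additive constant, which we omit, it is a squared-error loss with a diagonal design.

Put $\psi(x,x')=\sqrt{x^2+x'^2}-(x+x')/\sqrt2$. If (3.4) holds, then
$$f(\beta)=\frac n2\sum_{|\ell_i|=1}(\beta_i-\chi_i)^2+\sum w_{ij}\psi(\beta_i,\beta_j)+\sum_ic_i\beta_i+\frac\sigma2\|\beta\|_2^2+\lambda\|\beta\|_1,$$
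with $0\le c_i\le5\theta n$.

The original form of $f$ shows that taking absolute values does not increase it. On nonnegative pairs, $\psi$ vanishes on the diagonal and is nondecreasing in its larger argument. Truncating at one therefore does not increase $f$ either. So a minimizer lies in $[0,1]^J$.

Let $u_i=\min(|\widehat\beta_i|,1)$, and apply Proposition 1 to $b=2u-\mathbf 1$. In a hard run the instance is $k$-bounded, and the left side of (3.5) is at least $nJ/(3K)$. Hence
$$\frac n2\sum_{|\ell_i|=1}(u_i-\chi_i)^2\ge\frac{nJ}{24K}\qquad\text{or}\qquad\sum A_{ij}|u_i-u_j|\ge\frac{nJ}{12K}.$$
On $[0,1]^2$ we have $(x-x')^2/6\le\psi(x,x')\le1$, and $A$ has at most $3nJ/2$ edges. In the second case, the Cauchy–Schwarz inequality gives $\sum A_{ij}\psi(u_i,u_j)\ge nJ/(1296K^2)$. In both cases,
$$f(\widehat\beta)\ge f(u)\ge\frac{nJ}{1296K^2}-\theta nJ.$$
On the other hand, $f^*\le f(\chi)\le7\theta nJ$. The difference is at least $nJ/(2600K^2)=kJ/(7800K^2)$. ∎

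### A.6. Proof of Theorem 3(b)

*Reduction.* Write $X^TX=\operatorname{diag}(a_j)$ and $v_j=|(X^Ty)_j|-\lambda$. Coordinates with $v_j\le0$ can be set to zero and discarded. The others can be given the sign of $(X^Ty)_j$. It remains to minimize
$$F(u)=\sum_j\big(\tfrac12a_ju_j^2-v_ju_j\big)+\Omega_w(u),\qquad0\le u\le\mathbf 1.$$
Put $S=kJ$, so that $\Omega_w(\mathbf 1)\le S$ and $\sum_ja_j\le S$.

On positive vectors the mixed second derivatives of $F$ are nonpositive. Writing $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, we thus have
$$F(u\wedge z)+F(u\vee z)\le F(u)+F(z).\tag{A.6}$$
All terms of $F$ except the quadratic one are homogeneous of degree one. So for $0\le z\le u$ and $B\ge1$,
$$F(u/B)-F(z/B)\le\big(F(u)-F(z)\big)/B.\tag{A.7}$$

*The method.* Let $B=\lceil\log(4/\varepsilon)\rceil\ge3$ and $t=\lceil4B/\sqrt\varepsilon\rceil$. Start from $u^0=\mathbf 1$. For $r=0,\dots,B-1$, obtain $u^{r+1}$ by $t$ accelerated steps for $F$ on the box $[u^r/B,u^r]$.

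We use Algorithm 1 and Corollary 1 of Tseng (2008). Suppose the smooth convex part of a composite objective has an $L$-Lipschitz gradient on the feasible set, in a Euclidean norm. That algorithm evaluates gradients only in the feasible set, and its error after $t$ steps is at most $2L\|x^*-x^0\|^2/t^2$.

We take $\Omega_w$ as the smooth part. For $u=u^r$, put $h_j=\sum_{g\ni j}w_g/\|u_g\|_2$. This equals $\nabla_j\Omega_w(u)/u_j$, so one gradient provides all the $h_j$. On the box,
$$\nabla^2\Omega_w\preceq B\operatorname{diag}(h_j).$$
In the norm $\|x\|^2=\sum_j(h_j+k)x_j^2$ we may therefore take $L=B$. The squared diameter of the box is at most $\Omega_w(u)+kJ\le2S$. Each box problem is thus solved to error $4BS/t^2$.

*Propagation of errors.* Let $Q_r=\{u:B^{-r}\mathbf 1\le u\le\mathbf 1\}$. Then $u^r\in Q_r$. Put $e_r=F(u^r)-\min_{Q_r}F$, so $e_0=0$.

Write $u=u^r$, let $z$ minimize $F$ on $Q_{r+1}$, and put
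$$z'=z\wedge u,\qquad z''=z'\vee(u/B).$$
Since $z\vee u\in Q_r$, inequality (A.6) gives $F(z')\le F(z)+e_r$. Since $(Bz')\wedge u\in Q_r$, inequalities (A.6) and (A.7) give
$$F(z'')-F(z')\le F(u/B)-F\big(z'\wedge(u/B)\big)\le e_r/B.$$
The point $z''$ lies in $[u/B,u]$, and so
$$e_{r+1}\le(1+1/B)e_r+4BS/t^2.$$
It follows that $e_B\le8B^2S/t^2\le\varepsilon S/2$.

Finally, replacing a minimizer $u^*$ of $F$ by $u^*\vee B^{-B}\mathbf 1$ increases $F$ by at most $\frac32SB^{-B}\le\varepsilon S/2$. Hence $u^B$ has error at most $\varepsilon S$. The number of rounds is at most $B(t+1)$. ∎

### A.7. Proof of Corollary 1

Suppose the inequality fails. Use the complete graph, so $d=J-1$, and take $\theta=1/(36\rho K)$. Join the source to every vertex with label $+1$, and the sink to every vertex with label $-1$, by edges of weight $n$. These edges are determined by $\mathcal F_1$, so each query reduces to one linear measurement of $w$.

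Encode a cut by $b\in\{\pm1\}^J$, with $+1$ on the source side. Its capacity is $f(b)/2$, where $f$ is the objective of Section A.4 with $\sigma=\lambda=0$. By Proposition 1(a) and (A.5), there are weights for which the returned cut has $f(b)\ge nJ/(3K)$, while $f(s)\le nJ/(12\rho K)$. This contradicts the approximation guarantee. ∎
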